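# A short proof of consistency for cross-validated multi-ridge identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-ridge regression penalizes each coefficient of a model with its own weight. Maroni, Cannelli and Piga state that selecting these weights by cross-validation gives strongly consistent estimates of autoregressive and output-error models. This paper proves both statements at once, by comparing the selected penalty with the zero penalty on a single fold and then subtracting two normal equations. The argument is deterministic and gives a finite-sample error bound. It needs no oracle penalty, no limit of the cross-validation criterion and no bound on the weights. The law of large numbers that the original proof takes for granted is also proved.

**Keywords:** System identification, Multi-ridge regression, Cross-validation, Instrumental variables.

## 1. INTRODUCTION

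A penalty lowers the variance of an estimate at the price of a bias. When the data choose the penalty, it is natural to ask whether this bias disappears as the record grows.

Maroni et al. (2024) consider this question for Ridge regression with one hyperparameter per coefficient. They fit *Autoregressive with Exogenous Inputs* (ARX) models by least squares and *Output Error* (OE) models by instrumental variables. Their Propositions 1 and 2 give consistency for an oracle penalty, which acts only on the coefficients whose true value is zero. Their main result, Propositions 3 and 4, gives consistency for the penalty selected by cross-validation.

Their proof, the only one known to us, passes to the limit in the cross-validation criterion, shows that the oracle penalty minimizes the limit, and concludes by uniqueness. The OE case is sketched. The proof also evaluates the criterion at the full-data estimate, although the criterion is defined through the training-set estimates. This replacement needs justification, because the selected hyperparameters vary with the data and may be unbounded.

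Related analyses also work through the asymptotics of the tuning criterion. Sengupta and Sowell (2019) use its uniform convergence for instrumental-variable Ridge regression, with one bounded hyperparameter, a hold-out sample and no refit. Mu et al. (2021) study the limits of cross-validated hyperparameters for deterministic regressors. Dæhlen et al. (2026) derive limit distributions for estimators tuned over a compact set.

This paper replaces the limit argument with two inequalities at a fixed sample size. The first controls one training-set estimate. The second transfers that control to the full-data estimate, because the bias term is the same in the two normal equations and cancels. Both devices are classical. Comparison with a reference candidate underlies oracle inequalities for cross-validation (see Arlot and Celisse (2010)), and comparing regularized fits on two datasets is the standard stability argument (Bousquet and Elisseeff (2002)). The contribution is to observe that, with the zero penalty as the reference, they give the whole result.

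## 2. PROBLEM SETTING

### 2.1 Data-generating system

The data satisfy
$$y(k)=x_{\rm o}'(k)\theta_{\rm o}+e(k),$$
where the noise samples $e(k)$ are i.i.d., with zero mean and finite variance. The model regressor is
$$x(k)=[y(k-1),\dots,y(k-n_{\rm a}),\,u(k-1),\dots,u(k-n_{\rm b})]'.$$
Write $v(k)=y(k)-x'(k)\theta_{\rm o}$.

- **ARX structure.** Here $x_{\rm o}(k)=x(k)$, so $v(k)=e(k)$. We set $z(k)=x(k)$.
- **OE structure.** Here $x_{\rm o}(k)$ contains the noise-free outputs $y-e$ in place of $y$, so $v(k)=e(k)-\sum_{i=1}^{n_{\rm a}}\theta_{{\rm o},i}\,e(k-i)$. A vector of instruments $z(k)$, of the same size as $x(k)$, is given.

The input, the initial conditions, the folds of Section 2.3 and, in the OE case, the instruments are jointly independent of the noise sequence.

### 2.2 Identification problem

For a nonempty subset $S$ of $D=\{1,\dots,N\}$, the loss is
$$
L_S(\theta)=
\begin{cases}
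\dfrac1{2|S|}\displaystyle\sum_{k\in S}\big(y(k)-x'(k)\theta\big)^2 & \text{(ARX)},\\[3mm]
\dfrac1{2|S|^2}\Big\|\displaystyle\sum_{k\in S}z(k)\big(y(k)-x'(k)\theta\big)\Big\|^2 & \text{(OE)}.
\end{cases}
$$
With $\Lambda=\mathrm{diag}(\lambda)$, the multi-ridge estimate and its error are
$$
\hat\theta_S(\lambda)=\arg\min_\theta\Big\{L_S(\theta)+\tfrac12\theta'\Lambda'\Lambda\theta\Big\},
\qquad d_S(\lambda)=\hat\theta_S(\lambda)-\theta_{\rm o}.
$$
Norms are Euclidean for vectors and spectral for matrices.

### 2.3 Multi-fold cross-validation

Fix $Q\ge2$. For each $N$, split $D$ into folds $V_1,\dots,V_Q$, each holding at least a fixed positive fraction of the samples, and let $T_q=D\setminus V_q$. Cross-validation selects a minimizer $\lambda^\star$ of
$$
E(\lambda)=\sum_{q=1}^Q L_{V_q}\big(\hat\theta_{T_q}(\lambda)\big) \tag{1}
$$
and returns the full-data estimate $\hat\theta_D(\lambda^\star)$. From now on, $S$ ranges over the $2Q+1$ sets $D$, $V_q$, $T_q$.

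## 3. ASYMPTOTIC BEHAVIOUR

Both losses are quadratic, so they can be treated together. Define
$$
M_S=\frac1{|S|}\sum_{k\in S}z(k)x'(k),\qquad r_S=\frac1{|S|}\sum_{k\in S}z(k)v(k).
$$
Set $(H_S,g_S)=(M_S,r_S)$ for ARX models and $(H_S,g_S)=(M_S'M_S,\,M_S'r_S)$ for OE models. Expanding the squares gives
$$
L_S(\theta_{\rm o}+d)=L_S(\theta_{\rm o})-g_S'd+\tfrac12 d'H_Sd. \tag{2}
$$
The normal equation is therefore
$$
(H_S+\Lambda'\Lambda)\,d_S(\lambda)=g_S-\Lambda'\Lambda\theta_{\rm o}. \tag{3}
$$

Probability enters only through the law of large numbers
$$
r_S\to0\quad\text{w.p. 1, as }N\to\infty. \tag{4}
$$
Maroni et al. (2024) use this law without proof, in their equations (20) and (26) and again on the folds. We prove it in Section 3.3. It needs no further hypothesis for ARX models, and it holds for OE models whenever the instruments have bounded average power.

If $H_S$ stays bounded, (4) gives $g_S\to0$. In the OE case this follows from $\|M_S\|^2=\|H_S\|$.

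### 3.1 Consistency in training

The oracle penalty has $\lambda_j=0$ whenever $\theta_{{\rm o},j}\ne0$, so it satisfies $\Lambda\theta_{\rm o}=0$. The next statement thus covers Propositions 1 and 2 of Maroni et al. (2024). It is not needed for the main result.

**Proposition 1. [ARX and OE models: training]** Suppose that (4) holds for $S=D$, and that:

- $\lambda$ is fixed and $\Lambda\theta_{\rm o}=0$;
- $H_D+\Lambda'\Lambda$ converges w.p. 1 to an invertible matrix.

Then $\hat\theta_D(\lambda)\to\theta_{\rm o}$ w.p. 1.

**Proof:** By (3), $d_D(\lambda)=(H_D+\Lambda'\Lambda)^{-1}g_D\to0$. ■

### 3.2 Consistency in validation

Maroni et al. (2024) assume that each validation cost has a unique minimizer. Their proof applies this assumption to the limit cost, whose minimizer is $\theta_{\rm o}$. Uniqueness at finite $N$ alone would not imply consistency (Section 4.1).

In that asymptotic setting the sample moments $M_S$ converge to a common limit. For consecutive folds, this follows from the convergence of $M_D$ by subtracting partial sums. By (2) and (4), the limit cost is $\frac12d'H_\star d$ up to a constant, where $H_\star=\lim H_S$. Its minimizer is unique exactly when $H_\star$ is positive definite, and this implies (5) below. The next statement thus covers their Propositions 3 and 4.

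**Proposition 2. [ARX and OE models: validation]** Suppose that (4) holds, and that:

- w.p. 1 there are $0<a\le b<\infty$ such that, for all large $N$ and all $S$,
$$aI\preceq H_S\preceq bI; \tag{5}$$
- $\lambda$ is chosen from the data so that $E(\lambda)\le E(0)$, as is true of every minimizer $\lambda^\star$.

Then $\hat\theta_D(\lambda)\to\theta_{\rm o}$ w.p. 1. More precisely, at every $N$ for which (5) holds,
$$
\|\hat\theta_D(\lambda)-\theta_{\rm o}\|\le5\kappa^{3/2}\varepsilon,
\qquad \kappa=\frac ba,\quad \varepsilon=\frac1a\max_S\|g_S\|. \tag{6}
$$

**Proof:** By (3), $\|d_S(0)\|\le\varepsilon$ for every $S$. Since $E(\lambda)\le E(0)$, some term of (1) is no larger at $\lambda$ than at $0$. Let $V$ be its fold and $T=D\setminus V$. The quadratic $L_V$ has Hessian $H_V$ and minimizer $\hat\theta_V(0)$, so subtracting $\min L_V$ from both values of that term and using (5) gives
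$$
a\|d_T(\lambda)-d_V(0)\|^2\le b\|d_T(0)-d_V(0)\|^2\le4b\varepsilon^2. \tag{7}
$$
Hence $\|d_T(\lambda)\|\le(1+2\sqrt\kappa)\varepsilon$.

Now subtract (3) for $T$ from (3) for $D$:
$$
(H_D+\Lambda'\Lambda)\big(d_D(\lambda)-d_T(\lambda)\big)=g_D-g_T+(H_T-H_D)\,d_T(\lambda). \tag{8}
$$
Since $H_D+\Lambda'\Lambda\succeq aI$ and $\|H_T-H_D\|\le b-a$,
$$
\|d_D(\lambda)\|\le2\varepsilon+\kappa\|d_T(\lambda)\|\le5\kappa^{3/2}\varepsilon .
$$
This is (6), and $\varepsilon\to0$ w.p. 1 by (4). ■

*Remark 1.* If only $E(\lambda)\le E(0)+\eta$ with $\eta\ge0$, then $2\eta$ is added to the upper bounds in (7), and $\kappa\sqrt{2\eta/a}$ to the bound in (6). Approximate minimizers are therefore consistent when their tolerance tends to zero.

*Remark 2.* The proof applies to any family of finite convex penalties that contains the zero penalty. In (8), the term $\Lambda'\Lambda(d_D-d_T)$ becomes a difference of subgradients, whose inner product with $d_D-d_T$ is nonnegative. Taking the inner product of (8) with $d_D-d_T$ gives the same bound. Thus (6) also holds for LASSO and Elastic Net.

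### 3.3 Convergence of the noise averages

This subsection supplies the law (4), for folds that may change arbitrarily with $N$. The proof follows the truncation method for weighted sums of Chow (1966), with the conditioning argument of Azuma (1967). It uses the lemma of Hoeffding (1963): a zero-mean variable $X$ with values in an interval of length $2c$ satisfies $\mathbb E\exp(sX)\le\exp(c^2s^2/2)$ for all real $s$.

**Proposition 3. [ARX and OE models: noise averages]** The law (4) holds if
$$
W=\sup_N\frac1N\sum_{k=1}^N\|z(k)\|^2<\infty\quad\text{w.p. 1}.
$$

For ARX models this average is $\operatorname{tr}H_D$, which is bounded under the matrix hypothesis of either Proposition 1 or Proposition 2. For OE models some restriction on the instruments is unavoidable (Section 4.2).

**Proof:** Let $w(k)$ be a component of $z(k)$ and let $\xi(k)=e(k-i)$, where $i=0$ for ARX models and $0\le i\le n_{\rm a}$ for OE models. It suffices to show that $\sum_{k\in S}w(k)\xi(k)=o(N)$ w.p. 1.

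Let $\mathcal F_k$ be generated by $\xi(1),\dots,\xi(k)$, the input, the initial conditions, the folds and, in the OE case, the instruments. Then $w(k)$ is $\mathcal F_{k-1}$-measurable and $\xi(k)$ is independent of $\mathcal F_{k-1}$.

For an integer $c\ge1$, write $\xi=\xi_c+\rho_c$, where $\xi_c$ and $\rho_c$ are $\xi\mathbf 1_{|\xi|\le c}$ and $\xi\mathbf 1_{|\xi|>c}$ minus their means. Hoeffding's lemma and successive conditioning give, for either sign,
$$
\mathbb E\exp\Big(\pm\frac1{\sqrt N}\sum_{k\in S}w(k)\xi_c(k)-\frac{c^2}{2N}\sum_{k\in S}w(k)^2\Big)\le1 .
$$
By Markov's inequality, the exponent exceeds $2\log N$ with probability at most $N^{-2}$. By the Borel–Cantelli lemma, w.p. 1 and for all large $N$,
$$
\Big|\sum_{k\in S}w(k)\xi_c(k)\Big|\le\sqrt N\,\big(2\log N+c^2W/2\big)=o(N).
$$
For the part containing $\rho_c$, apply the Cauchy–Schwarz inequality and the strong law for the i.i.d. variables $\rho_c(k)^2$. This gives
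$$
\limsup_{N\to\infty}\frac1N\Big|\sum_{k\in S}w(k)\xi(k)\Big|\le\big(W\,\mathbb E[\rho_c(1)^2]\big)^{1/2}\quad\text{w.p. 1}.
$$
The noise has finite variance, so the right-hand side tends to zero as $c\to\infty$. ■

## 4. EXAMPLES

Two examples show that the conditions left implicit by Maroni et al. (2024), and spelled out above, cannot simply be omitted. In both, $n_{\rm a}=0$, $n_{\rm b}=1$, $\theta_{\rm o}=0$, and $e(k)=\pm1$ with equal probabilities.

### 4.1 Example 1: uniqueness at finite sample size

Let $x(1)=x(2)=1$ and $x(k)=0$ for $k>2$. Take $z=x$ and $N$ even, and use the odd and the even indices as the two folds. For either loss, the two validation costs have the unique minimizers $e(1)$ and $e(2)$. The corresponding training-set estimates are $s\,e(2)$ and $s\,e(1)$, where the shrinkage factor $s$ ranges over $(0,1]$ and equals $1$ only at $\lambda=0$.

With probability $1/2$ we have $e(1)=e(2)$. Then $\lambda^\star=0$ and $\hat\theta_D(\lambda^\star)=e(1)\neq\theta_{\rm o}$ for every $N$. Uniqueness at every finite $N$ is therefore insufficient.

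When $e(1)=-e(2)$, the criterion decreases as $s\downarrow0$ and has no minimizer. Červinka (2026) describes the same phenomenon in a related problem. The requirement $E(\lambda)\le E(0)$ of Proposition 2 can always be met.

### 4.2 Example 2: unbounded instruments

Let $x(k)=z(k)=1$ for odd $k$, and let $x(k)=0$, $z(k)=2^k$ for even $k$. The instruments are independent of the noise, and $M_D\to1/2$. However, the last even term dominates the sum defining $r_D$, so $|r_D|\to\infty$. By (3), the instrumental-variable estimate diverges for every fixed $\lambda$. Independence of the instruments alone gives neither (4) nor consistency.

## 5. CONCLUSIONS

Consistency of cross-validated multi-ridge identification follows from the comparison (7) and the identity (8), for ARX and OE models alike. The selected hyperparameters need not converge, stay bounded or minimize the criterion. It is enough that they validate no worse than the zero penalty.
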